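\documentclass[12pt]{article}

\usepackage{amsmath,amsthm,amssymb}

\newtheorem{lemma}{\bf Lemma}
\newtheorem{theorem}{\bf Theorem}
\newtheorem{proposition}{\bf Proposition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\s}{\boldsymbol{\sigma}}
\newcommand{\hh}{\boldsymbol{h}}
\newcommand{\g}{\boldsymbol{g}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}

\numberwithin{equation}{section}

\begin{document}

\title{Phase selection in the mixed even-spin Sherrington-Kirkpatrick model with ferromagnetic interaction and Gaussian random field}
\author{Claude}
\date{Autonomous unpublished manuscript}

\maketitle

\begin{abstract}
In a nondegenerate centered Gaussian field, the mixed even-spin Sherrington-Kirkpatrick (SK) model with a sufficiently strong Curie-Weiss interaction has two ferromagnetic phases, and a large sample occupies only one of them. We determine how this choice is made, in the whole ferromagnetic region at positive temperature, without assuming replica symmetry or genericity. (i) The selected phase can be found with probability arbitrarily close to one by a randomized algorithm built from the Parisi solution, in time linear in the input when the mixture is finite. The same algorithm computes the order $\sqrt N$ fluctuation of the log-partition function of the SK model in a nondegenerate Gaussian field, to any prescribed relative accuracy in mean square. (ii) As a function of the system size, the rescaled log-odds of the two phases converge in finite-dimensional distributions to an explicit self-similar Gaussian process. (iii) The fraction of sizes that select the positive phase converges in law, but the arcsine law of the Curie-Weiss model fails for every nonzero SK coupling. (iv) Two replicas lie in opposite phases with probability asymptotic to an explicit multiple of $N^{-1/2}$. The proofs combine disorder chaos with a cavity iteration whose correlation with the Gibbs measure can be computed at every temperature.
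\end{abstract}

\section{Introduction}

A mean field ferromagnet in a symmetric random field can have two phases with the same limiting free energy. Sample-to-sample fluctuations then decide which of them dominates. For the Curie-Weiss (CW) model this mechanism is well understood. To leading order, the log-odds of the two phases are a sum of i.i.d.\ functions of the fields \cite{APZ}. The selected phase can therefore be read off from the sample, and it follows the sign of a random walk as spins are added. K\"ulske \cite{Ku} proved that the fraction of sizes at which a given phase is selected obeys L\'evy's arcsine law. This is the basic solvable example of the chaotic size dependence of Newman and Stein \cite{NS}; see \cite{Ko,KK} for spherical ferromagnets.

\smallskip

W.-K. Chen \cite{C14} studied this model in the presence of mixed even-spin Sherrington-Kirkpatrick (SK) couplings. Following him, we call it the SKFI model. He computed its free energy and showed that the Gibbs weight of a phase converges in law to a Bernoulli$(1/2)$ variable, for generic parameters in a region where the field is weak and the CW interaction dominates the SK couplings. His proof uses the positivity of the overlap and does not identify the selected phase, and he pointed out that the approach of \cite{APZ} does not seem to survive the SK couplings. Later work on the model has mostly concerned the case without random field. For two-spin couplings, Pei \cite{Pei} located the ferromagnetic boundary, using a theorem of Lopatto \cite{Lo}, and free energy fluctuations are studied in \cite{Ba,DK} and, for spherical spins, in \cite{BL}. Without a field the two phases have exactly equal weights, and there is nothing to select.

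\smallskip

We answer three questions about the model with a random field. (i) Given the disorder, can one tell which phase is selected? (ii) How does the selection change with the size of the system? (iii) How likely is it that both phases carry weight? The first question asks us to compare two spin glass partition functions whose logarithms agree to order $N$. One might expect this to be intractable at low temperature, where there are mixtures for which message passing cannot even approximate the ground state to order $N$ \cite{GJ}. We show that the comparison can nevertheless be made with a bounded number of gradient evaluations, whatever the structure of the Parisi measure. Our answers to the other two questions rest on the same construction.

\smallskip

We now define the model. Fix $\beta>0$, $s>0$ and real numbers $(\beta_p)_{p\geq1}$, not all zero, with $\sum_p2^p\beta_p^2<\infty$. Put $\xi(x)=\sum_{p\geq1}\beta_p^2x^{2p}$. Let $\hh=(h_i)_{i\geq1}$ be independent copies of $h\sim N(0,s^2)$, and let $\g=(g_{i_1,\ldots,i_{2p}})$ be an independent infinite array of i.i.d.\ standard Gaussians. The same $(\g,\hh)$ is used for all $N$. For $x\in[-1,1]^N$ let
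\begin{align*}
H_N^{SK}(x)=\sum_{p\geq1}\frac{\beta_p}{N^{p-1/2}}\sum_{i_1,\ldots,i_{2p}\leq N}g_{i_1,\ldots,i_{2p}}x_{i_1}\cdots x_{i_{2p}}.
\end{align*}
For $x\in[-1,1]^N$ and $x'\in[-1,1]^{N'}$ we define the overlap $R(x,x')=x\cdot x'/\sqrt{NN'}$, where the shorter vector is padded with zeros. Then
\begin{align}\label{cov}
\E H_N^{SK}(x)H_{N'}^{SK}(x')=\sqrt{NN'}\,\xi(R(x,x')).
\end{align}
The SKFI Hamiltonian on $\{-1,1\}^N$ is
\begin{align*}
H_N(\s)=\frac{\beta N}{2}m^2+H_N^{SK}(\s)+\sum_{i\leq N}h_i\sigma_i,\qquad m=m(\s)=\frac1N\sum_{i\leq N}\sigma_i.
\end{align*}
Its Gibbs measure is $G_N\propto\exp H_N$, and $\la\cdot\ra$ is the average over independent samples $\s,\s^1,\s^2$ from $G_N$. Let $G_N^\pm$ be $G_N$ conditioned on $\pm m>0$. Our main object is
\begin{align*}
D_N=\ln Z_N^+-\ln Z_N^-,\qquad Z_N^\pm=\sum_{\s:\,\pm m>0}\exp H_N(\s).
\end{align*}
Flipping all spins gives
\begin{align}\label{sym}
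Z_N^-(\g,\hh)=Z_N^+(\g,-\hh).
\end{align}
For $b\in\mathbb R$, the \emph{SK model with field $b+h$} has Hamiltonian $H_N^{SK}(\s)+\sum_{i\leq N}(b+h_i)\sigma_i$. We write $Z_N^{SK}(b)$ for its partition function and $G_{N,b}^{SK}$ for its Gibbs measure.

\section{Main results}\label{MR}

This section states the results and relates them to earlier work. All proofs are in Section \ref{proofs}. Throughout, $z$ is a standard Gaussian variable independent of everything else, and $I(\cdot)$ is an indicator.

\subsection{The ferromagnetic region}

For a probability measure $\nu$ on $[0,1]$, let $\Phi_\nu(x,q)$ solve
\begin{align*}
\partial_q\Phi_\nu=-\frac{\xi''(q)}2\left(\partial_x^2\Phi_\nu+\nu([0,q])(\partial_x\Phi_\nu)^2\right),\qquad\Phi_\nu(x,1)=\ln\cosh x.
\end{align*}
The Parisi formula \cite{Gu,T06,T11} says that $N^{-1}\E\ln Z_N^{SK}(b)$ converges to
\begin{align}\label{parisi}
P(b)=\min_\nu\left\{\ln2+\E\Phi_\nu(b+h,0)-\frac12\int_0^1q\xi''(q)\nu([0,q])\,dq\right\}.
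\end{align}
The minimizer $\nu_b$ is unique \cite{AC2} and is called the Parisi measure. By \cite[Theorem 1]{C14}, the limiting free energy of the SKFI model is the maximum over $[-1,1]$ of
\begin{align*}
f(x)=P(\beta x)-\frac{\beta x^2}{2}.
\end{align*}
It is shown in \cite{C14} that the maximizer is unique up to sign on a dense set of parameters. We first remove this restriction. Put $\chi=\E\,\partial_x^2\Phi_{\nu_0}(h,0)\in(0,1]$.

\begin{proposition}\label{prop:two}
If $\beta\chi\leq1$, the only maximizer of $f$ is $0$. If $\beta\chi>1$, there are exactly two maximizers $\pm\mu$, where $0<\mu<1$ and $\mu=\E\,\partial_x\Phi_{\nu_{\beta\mu}}(\beta\mu+h,0)$.
\end{proposition}

We call $\{\beta\chi>1\}$ the ferromagnetic region. For two-spin couplings without field, the corresponding criterion is in \cite{Pei}. Our proof uses the maximum principle argument of Ellis and Newman \cite{EN}; see \cite{Lo} for its use in the Parisi equation.

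\subsection{Computing the selected phase}\label{sec:alg}

Fix $b\in\mathbb R$. Write $\Phi=\Phi_{\nu_b}$, let $c$ be the smallest point of the support of $\nu_b$, and put $V=s^2+\xi'(c)$. Define
\begin{align}\label{Psi}
U(x)=\E\,\partial_x\Phi(x+h,0),\qquad\Psi(w)=\sum_{j\geq0}U^{(j)}(b)^2\,\frac{w^j}{j!}\quad(|w|\leq V).
\end{align}
We will see that $\Psi(V)=c$. For $r,t\in[0,1]$ and $|w|\leq s^2$, define $v_l=v_l(r,w,t)\in[-c,c]$ by
\begin{align}\label{vl}
v_0=0,\qquad v_{l+1}=r\,\Psi\big(w+t\xi'(v_l)\big),
\end{align}
and put $u_l(t)=v_l(1,s^2,t)\in[0,c]$. Finally, let
\begin{align*}
\varphi(x,y)=\E\,\partial_x\Phi\big(x+z\sqrt{\xi'(c)-y},\,c\big),\qquad0\leq y\leq\xi'(c).
\end{align*}
None of these objects depends on $N$ or on the sample.

\smallskip

The algorithm has two integer parameters $k,L\geq1$ and three steps.

\smallskip

\emph{Splitting the couplings.} By sampling Brownian bridges, realize $\g$ as the value at time $1$ of an array $\g(t)$ of independent standard Brownian motions. Let $H_N^t$ be $H_N^{SK}$ with $\g(t)$ in place of $\g$. Only the times $t=j/k$ will be needed.

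\smallskip

\emph{A cavity iteration.} Divide the sites into $L$ blocks according to their residue modulo $L$, and let $[i]$ be the block of $i$. For a set $A$ of blocks, define $x^{l,A}=x^{l,A}(t)\in[-1,1]^N$ as follows. Put $x^{0,A}=0$, put $x_i^{l+1,A}=0$ if $[i]\in A$, and otherwise put
\begin{align}\label{iter}
x_i^{l+1,A}=\varphi\Big(b+h_i+\partial_iH_N^t\big(x^{l,A\cup\{[i]\}}\big),\ t\xi'(u_l(t))\Big).
\end{align}

\emph{The output.} Evaluate each increment of the Hamiltonian at the vector computed from the earlier increments:
\begin{align}\label{S}
S_N(\hh)=\sum_{i\leq N}\Phi(b+h_i,0)+\sum_{j=0}^{k-1}\big(H_N^{(j+1)/k}-H_N^{j/k}\big)\big(x^{k,\emptyset}(j/k)\big).
\end{align}

Only pairs $(l,A)$ with $|A|=k-l$ occur, so $S_N$ requires at most $k^2L^k$ gradient evaluations and $2k$ evaluations of a Hamiltonian. We regard $b$, the numbers $u_l(j/k)$ and the scalar functions $\Phi(\cdot,0)$ and $\varphi$ as given, and we count their evaluation, arithmetic and Gaussian sampling as unit operations. For a finite mixture and fixed $k,L$, the running time is then linear in the number of couplings.

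\begin{theorem}\label{thm:alg}
Let $k\geq1$. The upper limits in $(\ref{alg1})$ and $(\ref{alg2})$ are taken as $\min(N,L)\to\infty$.
\begin{enumerate}
\item For every $b\in\mathbb R$,
\begin{align}\label{alg1}
\limsup\frac1N\mathrm{Var}\big(\ln Z_N^{SK}(b)-S_N(\hh)\big)\leq\frac{2\xi'(1)}k.
\end{align}
\item Let $\beta\chi>1$ and $b=\beta\mu$, and put $\widehat D_N=S_N(\hh)-S_N(-\hh)$. Then
\begin{align}\label{alg2}
\limsup\frac1N\E\big(D_N-\widehat D_N\big)^2\leq\frac{8\xi'(1)}k.
\end{align}
Moreover, for every $\varepsilon>0$ there are $k$ and $L$, independent of $N$, such that
\begin{align}\label{alg3}
\liminf_{N\to\infty}\E\big\la I\big(|m-\mu\,\mathrm{sign}\,\widehat D_N|\leq\varepsilon\big)\big\ra\geq1-\varepsilon.
\end{align}
\end{enumerate}
\end{theorem}

The first statement says nothing about $\E\ln Z_N^{SK}(b)$ at the scale $\sqrt N$. In the second statement the means cancel by symmetry.

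\smallskip

Chen, Dey and Panchenko \cite{CDP} deduced from disorder chaos that the log-partition function of a mixed $p$-spin model in a field has Gaussian fluctuations of order $\sqrt N$; the link between chaos and fluctuations goes back to Chatterjee \cite{Cha}. Theorem \ref{thm:alg} identifies the fluctuation as a function of the sample. The recursion $(\ref{iter})$ is a block version of the cavity iteration of Chen and Tang \cite{CT}, a relative of Bolthausen's iteration \cite{Bo}. They proved convergence to the local magnetizations under an overlap concentration hypothesis. Sellke \cite{Se} used an iteration with nonlinearity $\partial_x\Phi$ at the bottom of the support as the first stage of an optimization algorithm. Running the couplings as Brownian motions is an idea of Comets and Neveu \cite{CN}. Our main new step is Lemma \ref{lem:gibbs}, which computes the overlap between the iterates and a Gibbs sample without any assumption on replica symmetry.

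\subsection{Dependence on the size of the system}

For the rest of Section \ref{MR} we assume $\beta\chi>1$ and take $b=\beta\mu$. By Lemma \ref{lem:fix} below, $v_l$ converges to the unique solution $v=v(r,w,t)$ in $[-c,c]$ of
\begin{align}\label{fix}
v=r\,\Psi\big(w+t\xi'(v)\big).
\end{align}
Define
\begin{align*}
\Gamma(r)=2\int_{-s^2}^{s^2}v(r,w,1)\,dw,\qquad
\alpha=\xi''(c)\,\E\big(\partial_x^2\Phi(b+z\sqrt V,c)\big)^2.
\end{align*}
It is known that $\alpha\leq1$. This is the de Almeida-Thouless stability condition at the bottom of the support.

\begin{proposition}\label{prop:gamma}
On $[0,1]$ we have $\Gamma(r)=\sum_{j\geq1}\kappa_jr^j$ with $\kappa_j\geq0$, and
\begin{align}\label{sandwich}
4s^2\mu^2\leq\kappa_1<\Gamma(1)\leq4s^2c.
\end{align}
The sum $\sum_jj\kappa_j$ is finite, and $\sum_jj^2\kappa_j$ is finite if and only if $\alpha<1$.
\end{proposition}

The outer terms of $(\ref{sandwich})$ give $\mu^2<c$, a strict form of the inequality between magnetization and overlap in \cite{C14}. The next theorem shows that $\Gamma(1)$, which lies between them, is the variance of the log-odds.

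\begin{theorem}\label{thm:clt}
As $n\to\infty$, the finite-dimensional distributions of $(n^{-1/2}D_{\lceil an\rceil})_{a>0}$ converge to those of the centered Gaussian process $(X_a)_{a>0}$ with
\begin{align}\label{Xcov}
\E X_aX_{a'}=\sqrt{aa'}\;\Gamma\big(\sqrt{a/a'}\big),\qquad a\leq a'.
\end{align}
In addition, taking the supremum over all measurable $\psi:\mathbb R^N\to\{-1,1\}$,
\begin{align}\label{fields}
\lim_{N\to\infty}\sup_\psi\PP\big(\psi(h_1,\ldots,h_N)=\mathrm{sign}\,D_N\big)=\frac12+\frac1\pi\arcsin\sqrt{\frac{\kappa_1}{\Gamma(1)}}<1.
\end{align}
\end{theorem}

Thus the fields alone do not determine the phase, although they are the only term of the Hamiltonian that breaks the spin-flip symmetry. Comparing covariances shows that $X$ can be realized with independent Brownian motions $B_j$ as
\begin{align}\label{Xseries}
X_a=\sum_{j\geq1}\sqrt{\kappa_j}\;a^{(1-j)/2}B_j(a^j).
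\end{align}
The first term is the Brownian motion familiar from the CW model, and the others come from the SK couplings. Since $\sum_jj\kappa_j<\infty$, $(\ref{Xcov})$ gives $\E(X_a-X_{a'})^2=O(|a-a'|)$, and we take $X$ to be continuous.

\smallskip

The weight of the positive phase, averaged over the sizes of one sample, is
\begin{align*}
T_n=\frac1n\sum_{N\leq n}G_N(m>0).
\end{align*}

\begin{theorem}\label{thm:occ}
$T_n$ converges in law to $T=\int_0^1I(X_a>0)\,da$. We have $\E T=1/2$ and
\begin{align}\label{varT}
\mathrm{Var}\,T=\frac1\pi\int_0^1r\arcsin\frac{\Gamma(r)}{\Gamma(1)}\,dr\in\Big(0,\frac18\Big).
\end{align}
Almost surely, every point of $[0,1]$ is a limit point of $(T_n)$.
\end{theorem}

The arcsine law has variance $1/8$. Hence chaotic size dependence persists, but K\"ulske's law is destroyed by every nonzero SK coupling, however weak.

\subsection{Coexistence of the phases and positivity of the overlap}

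In the SK model with a field, Talagrand \cite{T11} proved that overlaps below any $c'<c$ are exponentially unlikely. For the SKFI model with generic parameters, \cite{C14} shows that their probability tends to zero, without a rate. Our last result gives the probability that the phases coexist, and shows that the exponential bound can fail.

\begin{theorem}\label{thm:llt}
For every bounded integrable Borel function $\psi$ on $\mathbb R$,
\begin{align}\label{llt}
\lim_{N\to\infty}\sqrt N\,\E\psi(D_N)=\frac1{\sqrt{2\pi\Gamma(1)}}\int_{\mathbb R}\psi(x)\,dx.
\end{align}
Consequently,
\begin{align}\label{coex}
\lim_{N\to\infty}\sqrt N\,\E\big\la I\big(m(\s^1)m(\s^2)<0\big)\big\ra=\sqrt{\frac2{\pi\Gamma(1)}}.
\end{align}
If $\mu>1/2$, which holds whenever $\beta>8P(0)$, then $\sqrt N\,\E\la I(R(\s^1,\s^2)\leq c')\ra$ has the same limit for every $0\leq c'<c$.
\end{theorem}

\section{Proofs}\label{proofs}

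Section \ref{p1} lists the results on the SK model that we use and studies equation $(\ref{fix})$. Section \ref{p2} compares each phase with an SK model. The cavity iteration is analyzed in Section \ref{p3}, and Theorems \ref{thm:alg} and \ref{thm:clt} follow in Section \ref{p4}. Theorems \ref{thm:llt} and \ref{thm:occ} are proved, in this order, in Section \ref{p5}. A sequence is \emph{exponentially small} if it is at most $Ke^{-N/K}$ for some $K$ independent of $N$.

\subsection{The SK model and the fixed point equation}\label{p1}

Besides $(\ref{parisi})$ and the uniqueness of $\nu_b$, we use the following known facts.

\begin{enumerate}
\item[(F1)] \emph{Regularity} \cite{AC1,JT}. The function $\Phi_\nu$ is even in $x$, $|\partial_x\Phi_\nu|<1$ and $0<\partial_x^2\Phi_\nu\leq1$. Its $x$-derivatives of every positive order are bounded. If $\nu_n\to\nu$ weakly, then $\Phi_{\nu_n}$ and its $x$-derivatives converge uniformly to those of $\Phi_\nu$.

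\item[(F2)] \emph{Guerra's bound} \cite{Gu}, \cite[Chapter 14]{T11}. If $b+h_i$ is replaced by i.i.d.\ copies of an integrable variable $h'$, then for all $N$ and $\nu$ the free energy $N^{-1}\E\ln Z$ is at most the expression in braces in $(\ref{parisi})$, with $h'$ in place of $b+h$.

\item[(F3)] \emph{The bottom of the support} \cite{C13}. We have $\E(\partial_x\Phi(b+z\sqrt V,c))^2=c$ and $\xi''(c)\,\E(\partial_x^2\Phi(b+z\sqrt V,c))^2\leq1$.

\item[(F4)] \emph{Disorder chaos} \cite[Theorem 1]{C13}. Let $0<t<1$. Consider two SK models with the same fields $b+h_i$, whose couplings are jointly Gaussian with correlation $t$. Let $G,G'$ be their Gibbs measures. For each $\varepsilon>0$, $\E\,G\otimes G'(|R-u(t)|\geq\varepsilon)$ is exponentially small. Here $u(t)$ is the unique solution in $[0,c]$ of
$u=\E\,\partial_x\Phi(b+h+Y,c)\,\partial_x\Phi(b+h+Y',c)$, where $(Y,Y')$ is a centered Gaussian pair, independent of $h$, with variances $\xi'(c)$ and covariance $t\xi'(u)$.

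\item[(F5)] \emph{Positivity} \cite[Section 14.12]{T11}. For $c'<c$, $\E(G_{N,b}^{SK})^{\otimes2}(R\leq c')$ is exponentially small. This is used only for the last assertion of Theorem \ref{thm:llt}.
\end{enumerate}

On $[0,c)$ the Parisi equation is a heat equation. Hence $\varphi(x,0)=\partial_x\Phi(x,0)$ and $U(x)=\E\,\partial_x\Phi(x+z\sqrt V,c)$. Let $y,y'\in[0,\xi'(c)]$, and let $(Y,Y')$ be a centered Gaussian pair with variances $s^2+y$, $s^2+y'$ and covariance $w$. Then
\begin{align}\label{mehler}
\E\varphi(x+Y,y)=U(x),\qquad\E\varphi(b+Y,y)\varphi(b+Y',y')=\Psi(w).
\end{align}
Indeed, adding independent Gaussians to $Y$ and $Y'$ reduces both identities to the case $y=y'=\xi'(c)$, where the second is the Hermite expansion of $\partial_x\Phi(b+\cdot,c)$. The same expansion gives $\Psi^{(j)}(V)=\E(\partial_x^{j+1}\Phi(b+z\sqrt V,c))^2<\infty$. So $\Psi$ is smooth on $[-V,V]$, and (F3) reads
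\begin{align}\label{stab}
\Psi(V)=c,\qquad\xi''(c)\Psi'(V)\leq1.
\end{align}
The function $U$ is real analytic, bounded and strictly increasing, so it is not a polynomial. Therefore infinitely many coefficients of $\Psi$ are positive. In particular $c>0$, and $\Psi$ and its derivatives are strictly increasing on $[0,V]$.

\begin{lemma}\label{lem:fix}
Let $b\in\mathbb R$, $r,t\in[0,1]$ and $|w|\leq s^2$. Equation $(\ref{fix})$ has a unique solution $v\in[-c,c]$. We have $v_l\to v$ and $|v_l-v|\leq(rt)^l$. The solution is a power series in $(r,w,t)$ with nonnegative coefficients, convergent at $(1,s^2,1)$. Moreover,
\begin{align}\label{burgers}
\int_{-s^2}^{s^2}v(r,w,1)\,dw=r\int_{-s^2}^{s^2}\Psi(w)\,dw+\int_0^1\big[\xi(v(r,s^2,t))-\xi(v(r,-s^2,t))\big]dt.
\end{align}
\end{lemma}

\begin{proof}
Let $J(v)$ be the right side of $(\ref{fix})$. By $(\ref{stab})$ and the positivity of the coefficients, $J$ maps $[-c,c]$ into itself and
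\begin{align}\label{contr}
|J'(v)|\leq rt\,\xi''(c)\,\Psi'\big(s^2+\xi'(|v|)\big)\leq rt,\qquad|J'(v)|<1\ \text{ if }|v|<c.
\end{align}
This gives existence, uniqueness and the bound on $|v_l-v|$. By induction, each $v_l$ is a power series with nonnegative coefficients, each coefficient is nondecreasing in $l$, and $v_l(1,s^2,1)\leq c$. So $v_l$ converges uniformly to a power series of the stated kind, and the limit solves $(\ref{fix})$. For $t<1$, implicit differentiation gives $\partial_tv=\xi'(v)\partial_wv=\partial_w\xi(v)$. Integrating over $w$ and $t$, and using $v(r,w,0)=r\Psi(w)$, we obtain $(\ref{burgers})$.
\end{proof}

By $(\ref{mehler})$, the constant in (F4) is $u(t)=v(1,s^2,t)$. We use this formula for all $t\in[0,1]$. The function $u$ is continuous and nondecreasing, with $u(0)=\Psi(s^2)$ and $u(1)=c$.

\subsection{The two phases}\label{p2}

\begin{proof}[\bf Proof of Proposition \ref{prop:two}]
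Put $p_\nu(x)=\E\Phi_\nu(x+h,0)$. We claim that $p_\nu'''\leq0$ on $[0,\infty)$. By (F1) we may assume that $\nu$ has finite support. Then $p_\nu$ is obtained from $\ln\cosh$ by solving finitely many equations $\partial_\tau F=\frac12(F_{xx}+\zeta F_x^2)$ in succession, with constants $\zeta\in[0,1]$. The last one has $\zeta=0$ and averages over $h$. The bounded function $W=F_{xxx}$ vanishes at $x=0$ and solves
\begin{align*}
\partial_\tau W=\tfrac12W_{xx}+\zeta F_xW_x+3\zeta F_{xx}W,
\end{align*}
a linear equation with bounded coefficients. Since $(\ln\cosh)'''\leq0$ on $[0,\infty)$, the maximum principle proves the claim.

As $p_\nu'(0)=0$, the ratio $p_\nu'(x)/x$ is nonincreasing on $(0,\infty)$. It is analytic and positive and tends to zero, so it is strictly decreasing. Thus $y\mapsto p_\nu(\sqrt y)$ is strictly concave. The minimum in $(\ref{parisi})$ is attained, so $P(\sqrt y)$ and $f(\sqrt y)$ are strictly concave as well. Since $f$ is even and tends to $-\infty$, it has a maximizer $\mu\geq0$ on $\mathbb R$ that is unique up to sign.

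The function $P$ is convex, and it is touched from above at $b$ by $p_{\nu_b}$ plus a constant. Hence it is differentiable and $P'(b)=p_{\nu_b}'(b)$. The equation $f'(\mu)=0$ is the stated equation for $\mu$, and it implies $\mu<1$. By compactness, (F1) and uniqueness, $\nu_b\to\nu_0$ as $b\to0$, so $P'(b)/b\to\chi$. The right derivative of $f(\sqrt y)$ at $y=0$ is therefore $\beta(\beta\chi-1)/2$, and $\mu>0$ exactly when this is positive.
\end{proof}

\begin{proof}[\bf Proof of Proposition \ref{prop:gamma}]
By Lemma \ref{lem:fix}, $v(r,w,1)=\sum_{j\geq1}a_j(w)r^j$, where $a_1=\Psi$ and each $a_j$ has nonnegative Taylor coefficients. Thus $\kappa_j=2\int_{-s^2}^{s^2}a_j\geq4s^2a_j(0)$. Proposition \ref{prop:two} gives $\Psi(0)=U(b)^2=\mu^2$. If $\beta_p\neq0$, comparison with the coefficients of $v_2$ gives
\begin{align*}
a_{2p}(0)\geq2p\beta_p^2\,\Psi'(0)\Psi(0)^{2p-1}>0.
\end{align*}
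Together with $|v|\leq c$, this proves $(\ref{sandwich})$.

Take $t=1$ and put $y(r,w)=w+\xi'(v)$. For $r<1$, differentiating $(\ref{fix})$ gives $\partial_rv=\Psi(y)\partial_wy$, so
\begin{align}\label{gprime}
\Gamma'(r)=2\int_{y(r,-s^2)}^{y(r,s^2)}\Psi(x)\,dx.
\end{align}
This is bounded, and hence $\sum_jj\kappa_j<\infty$.

At $r=1$ and $w=-s^2$, neither $c$ nor $-c$ solves $(\ref{fix})$, because $|\xi'(c)-s^2|<V$ and $\Psi(-V)\geq2\mu^2-c$. By $(\ref{contr})$, the lower limit in $(\ref{gprime})$ is therefore Lipschitz in $r$ near $1$. For the upper limit, let $J(x)=\Psi(s^2+\xi'(x))$, so that $J(c)=c$, $J'(c)=\alpha$ and $J''(c)>0$. The value $v=v(r,s^2,1)$ satisfies $J(v)-v=(1-r)J(v)$. As $r\uparrow1$, this reads
\begin{align*}
(1-\alpha)(c-v)+\big(\tfrac12J''(c)+o(1)\big)(c-v)^2=(c+o(1))(1-r).
\end{align*}
So $c-v$ has order $1-r$ if $\alpha<1$, and order $\sqrt{1-r}$ if $\alpha=1$. By $(\ref{gprime})$,
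\begin{align*}
\Gamma'(1)-\Gamma'(r)=(2c\xi''(c)+o(1))(c-v)+O(1-r).
\end{align*}
The left side divided by $1-r$ increases to $\sum_jj(j-1)\kappa_j$, which proves the last assertion.
\end{proof}

\begin{lemma}\label{lem:linear}
Let $b\in\mathbb R$, let $\psi$ be bounded and Lipschitz, and put $\ell(\psi)=\E\psi(h)\partial_x\Phi(b+h,0)$. For every $\varepsilon>0$,
\begin{align*}
\E\,G_{N,b}^{SK}\Big(\Big|\frac1N\sum_{i\leq N}\psi(h_i)\sigma_i-\ell(\psi)\Big|\geq\varepsilon\Big)
\end{align*}
is exponentially small.
\end{lemma}

\begin{proof}
Let $Z(\lambda)$ be the SK partition function with fields $b+h_i+\lambda\psi(h_i)$. By (F2) with $\nu=\nu_b$, and since $\partial_x^2\Phi\leq1$,
\begin{align*}
N^{-1}\E\ln Z(\lambda)\leq P(b)+\lambda\ell(\psi)+\lambda^2\|\psi\|_\infty^2/2.
\end{align*}
Also $N^{-1}\E\ln Z(0)\to P(b)$. For $\lambda>0$, the Gibbs probability of the upper deviation is at most $e^{-\lambda N(\ell(\psi)+\varepsilon)}Z(\lambda)/Z(0)$. Take $\lambda$ small and apply Gaussian concentration to $\ln Z(\lambda)$ and $\ln Z(0)$. For the lower deviation, replace $\psi$ by $-\psi$.
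\end{proof}

The next lemma is a variant of the argument in \cite[Section 3.1]{C14}.

\begin{lemma}\label{lem:phase}
Let $\beta\chi>1$ and $b=\beta\mu$. For every $\delta>0$, both $\E G_N^+(|m-\mu|>\delta)$ and $\E G_N(m=0)$ are exponentially small. Outside an event of exponentially small probability,
\begin{align}\label{dom}
G_N^+(\s)\leq2e^{\beta N(m-\mu)^2/2}\,G_{N,b}^{SK}(\s)\quad\text{for all }\s.
\end{align}
\end{lemma}

\begin{proof}
For every $x$,
\begin{align}\label{square}
H_N(\s)=\frac{\beta N}2\big((m-x)^2-x^2\big)+H_N^{SK}(\s)+\sum_{i\leq N}(\beta x+h_i)\sigma_i.
\end{align}
Since $\ell(1)=\mu>0$, Lemma \ref{lem:linear} shows that $G_{N,b}^{SK}(m>0)\geq1/2$ outside an event of exponentially small probability. In that case $(\ref{square})$ with $x=\mu$ gives $Z_N^+\geq\frac12e^{-\beta N\mu^2/2}Z_N^{SK}(b)$, and $(\ref{dom})$ follows.

Fix $\eta>0$. The function $x\mapsto N^{-1}\ln Z_N^{SK}(\beta x)$ is $\beta$-Lipschitz. By Gaussian concentration on a finite net, it is within $\eta$ of $P(\beta x)$ on $[0,1]$, again outside an event of exponentially small probability. Then $(\ref{square})$ gives
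\begin{align*}
\frac1{Z_N^+}\sum_{\s:\,m=x}e^{H_N(\s)}\leq2e^{N(f(x)-f(\mu)+2\eta)},\qquad0\leq x\leq1.
\end{align*}
We may assume $\delta<\mu$. Sum over the at most $N+1$ values $x\geq0$ of $m$ with $|x-\mu|>\delta$, use Proposition \ref{prop:two}, and take $\eta$ small.
\end{proof}

From now on we treat two cases together:
\begin{itemize}
\item[(a)] $b$ is arbitrary, $G^*=G_{N,b}^{SK}$ and $\Lambda=\ln Z_N^{SK}(b)$;
\item[(b)] $\beta\chi>1$, $b=\beta\mu$, $G^*=G_N^+$ and $\Lambda=\ln Z_N^+$.
\end{itemize}
We write $\la\cdot\ra_*$ for the average under $G^*$. Lemma \ref{lem:linear}, (F4) and (F5) hold for $G^*$ in both cases. Indeed, in case (b), Lemma \ref{lem:phase} lets us restrict each of the one or two configurations to $|m-\mu|\leq\delta$. Then $(\ref{dom})$ costs a factor at most $4e^{\beta N\delta^2}$, which is harmless for small $\delta$.

We will need the response of one or two spins to an additional field.

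\begin{lemma}\label{lem:response}
For all $y_1,y_2\in\mathbb R$ and distinct sites $i,j$, as $N\to\infty$,
\begin{align*}
\E\frac{\la\sigma_ie^{y_1\sigma_i}\ra_*}{\la e^{y_1\sigma_i}\ra_*}\to U(b+y_1),\qquad
\E\frac{\la\sigma_i\sigma_je^{y_1\sigma_i+y_2\sigma_j}\ra_*}{\la e^{y_1\sigma_i+y_2\sigma_j}\ra_*}\to U(b+y_1)U(b+y_2).
\end{align*}
The left sides do not depend on $i,j$.
\end{lemma}

\begin{proof}
Let $\psi_y(h)=\exp(yh/s^2-y^2/(2s^2))$, the density of the law of $h+y$ with respect to that of $h$. The two left sides equal $\E\la\sigma_i\ra_*\psi_{y_1}(h_i)$ and $\E\la\sigma_i\sigma_j\ra_*\psi_{y_1}(h_i)\psi_{y_2}(h_j)$. Approximating $\psi_y(h)$ in $L^2$ by bounded Lipschitz functions of $h$, we see from Lemma \ref{lem:linear} that
\begin{align*}
\frac1N\sum_{i\leq N}\psi_y(h_i)\sigma_i\to\E\psi_y(h)\partial_x\Phi(b+h,0)=U(b+y)\quad\text{in }L^2(\E\la\cdot\ra_*).
\end{align*}
The lemma follows by symmetry between the sites.
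\end{proof}

\subsection{Analysis of the cavity iteration}\label{p3}

Fix $t\in[0,1]$ and put $u_l=u_l(t)$ and $y_l=t\xi'(u_l)$. In this section, limits are taken along arbitrary sequences with $N,L\to\infty$. Sites and sets of blocks may vary along the sequence, provided that the sets have bounded cardinality. All limits are therefore uniform in these choices.

By induction on $l$, the vector $x^{l,A}$ vanishes on the blocks in $A$, and it depends only on the fields and couplings whose indices all avoid these blocks. By $(\ref{cov})$, for deterministic $x,x'$ with $x_i=x_i'=0$,
\begin{align}
\E\,\partial_iH_N^t(x)\,\partial_iH_{N'}^t(x')&=t\xi'(R(x,x')),\label{c1}\\
\E\,\partial_iH_N^t(x)\,H_N^{SK}(\s)&=t\xi'(R(x,\s))\,\sigma_i.\label{c2}
\end{align}
For $\theta=\pm1$, let $x_{N,\theta}^{l,A}$ be the iterate in the system of size $N$ with fields $\theta\hh$.

\begin{lemma}\label{lem:se}
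Suppose that $N\leq N'$ and $\sqrt{N/N'}\to r$. For every $l$, in probability,
\begin{align*}
R\big(x_{N,\theta}^{l,A},x_{N',\theta'}^{l,A'}\big)\to v_l(r,\theta\theta's^2,t).
\end{align*}
\end{lemma}

\begin{proof}
The case $l=0$ is trivial. Assume the statement for $l$, for all choices of sizes, signs and sets. In particular, any two $l$-th iterates of the same system have overlap tending to $u_l$.

Let $i,j\leq N$ lie in distinct blocks outside $A\cup A'$. All but $o(N^2)$ pairs are of this kind. Put $B=A\cup A'\cup\{[i],[j]\}$ and
\begin{align*}
\bar x=x_{N,\theta}^{l,B},\qquad Y_i=\theta h_i+\partial_iH_N^t(\bar x),\qquad Y_j=\theta h_j+\partial_jH_N^t(\bar x).
\end{align*}
Both $\bar x$ and $x=x_{N,\theta}^{l,A\cup\{[i]\}}$ vanish at $i$, and the pair $(x,\bar x)$ is independent of the couplings that have $i$ among their indices. By $(\ref{c1})$ and the induction hypothesis,
\begin{align*}
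\E\big(\partial_iH_N^t(x)-\partial_iH_N^t(\bar x)\big)^2=t\,\E\big[\xi'(R(x,x))-2\xi'(R(x,\bar x))+\xi'(R(\bar x,\bar x))\big]\to0.
\end{align*}
Since $\varphi$ is $1$-Lipschitz in its first argument,
\begin{align}\label{replace}
\E\big((x_{N,\theta}^{l+1,A})_i-\varphi(b+Y_i,y_l)\big)^2\to0.
\end{align}
The same holds at $j$, and in the second system with the analogous variables $Y_i',Y_j'$.

Let $\mathcal G$ be generated by the fields and Brownian motions whose indices all avoid the blocks in $B$. Given $\mathcal G$, the pairs $(Y_i,Y_i')$ and $(Y_j,Y_j')$ are centered Gaussian. They are independent, because the first involves only $h_i$ and couplings with one index $i$ and all other indices outside $B$, and similarly for the second. In each pair the variances tend in probability to $s^2+y_l$, and the covariance tends to $w=\theta\theta's^2+t\xi'(v_l)$.

Let $Q_i$ be the product of the $i$-th coordinates of the two $(l+1)$-th iterates. By $(\ref{mehler})$ and $(\ref{replace})$, $\E Q_i\to\Psi(w)$ and $\E Q_iQ_j\to\Psi(w)^2$. Hence $N^{-1}\sum_{i\leq N}Q_i\to\Psi(w)$ in $L^2$, and the overlap tends to $r\Psi(w)=v_{l+1}$.
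\end{proof}

We now compare the iterates with a Gibbs sample. The idea is as follows. If $\bar x$ has nearly the same overlap with all typical configurations, then tilting the law of the cavity field $\partial_iH_N^t(\bar x)$ has the same effect on the Gibbs measure as changing the external field at site $i$. That effect is known from Lemma \ref{lem:response}, whatever the structure of the Gibbs measure.

\begin{lemma}\label{lem:gibbs}
In both cases {\rm(a)} and {\rm(b)}, for every $l$,
\begin{align*}
\E\big\la\big(R(\s,x^{l,A})-u_l\big)^2\big\ra_*\to0.
\end{align*}
\end{lemma}

\begin{proof}
The case $l=0$ is trivial. Assume the statement for $l$. Take $i,j,B,\bar x,Y_i,Y_j$ and $\mathcal G$ as in the previous proof, with $A'=A$ and $\theta=1$. Given $\mathcal G$, the variables $Y_i,Y_j$ are independent centered Gaussians. Their variance $\tau_N=s^2+t\xi'(R(\bar x,\bar x))$ is bounded and tends in probability to $\tau=s^2+y_l$.

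Fix $\lambda_1,\lambda_2\in\mathbb R$, and change the conditional law given $\mathcal G$ by the density
\begin{align*}
\mathcal E=\exp\big(\lambda_1Y_i+\lambda_2Y_j-(\lambda_1^2+\lambda_2^2)\tau_N/2\big).
\end{align*}
Given $\mathcal G$, the values of the Hamiltonian and $Y_i,Y_j$ are jointly Gaussian. By the Cameron-Martin formula and $(\ref{c2})$, the change of law adds to the Hamiltonian the function
\begin{align*}
\Delta(\s)=(\lambda_1\sigma_i+\lambda_2\sigma_j)\big(s^2+t\xi'(R(\s,\bar x))\big).
\end{align*}
This function is bounded uniformly in $N$. By the induction hypothesis for the set $B$, $\E\la|\Delta-\tau(\lambda_1\sigma_i+\lambda_2\sigma_j)|\ra_*\to0$. Lemma \ref{lem:response} therefore gives
\begin{align}\label{laplace}
\E\big[\la\sigma_i\sigma_j\ra_*\,\mathcal E\big]=\E\frac{\la\sigma_i\sigma_je^\Delta\ra_*}{\la e^\Delta\ra_*}\to U(b+\lambda_1\tau)\,U(b+\lambda_2\tau).
\end{align}
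We may replace $\tau_N$ by $\tau$ in $\mathcal E$, since $\exp(\lambda_1Y_i+\lambda_2Y_j)$ is bounded in $L^2$. For $Y\sim N(0,\tau)$, the first identity in $(\ref{mehler})$ gives
\begin{align*}
U(b+\lambda\tau)=\E\,\varphi(b+Y,y_l)\,e^{\lambda Y-\lambda^2\tau/2}.
\end{align*}
Consider the finite positive measures $C\mapsto\E[(1+\la\sigma_i\sigma_j\ra_*)I((Y_i,Y_j)\in C)]$ on $\mathbb R^2$. By $(\ref{laplace})$, their Laplace transforms converge everywhere to that of the measure with density $1+\varphi(b+\cdot,y_l)\otimes\varphi(b+\cdot,y_l)$ with respect to $N(0,\tau)^{\otimes2}$. So these measures converge weakly. The law of $(Y_i,Y_j)$ converges to $N(0,\tau)^{\otimes2}$. Subtracting it, we obtain
\begin{align*}
\E\la\sigma_i\sigma_j\ra_*\,\varphi(b+Y_i,y_l)\varphi(b+Y_j,y_l)\to\big(\E\varphi(b+Y,y_l)^2\big)^2=\Psi(\tau)^2=u_{l+1}^2.
\end{align*}
The same argument with one site gives $\E\la\sigma_i\ra_*\varphi(b+Y_i,y_l)\to u_{l+1}$. Using $(\ref{replace})$ and averaging over $i,j$, we find that the first two moments of $R(\s,x^{l+1,A})$ tend to $u_{l+1}$ and $u_{l+1}^2$.
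\end{proof}

\subsection{The free energy as a stochastic integral}\label{p4}

For $x\in[-1,1]^N$, let $e_N(x)$ be the square-summable array with entries $\beta_pN^{-p}x_{i_1}\cdots x_{i_{2p}}$, indexed like $\g$, where $x_i=0$ for $i>N$. Then
\begin{align*}
H_N^t(x)=\sqrt N\,e_N(x)\cdot\g(t),\qquad e_N(x)\cdot e_{N'}(x')=\xi(R(x,x')).
\end{align*}
Let $\mathcal F_t$ be generated by $\hh$ and $(\g(t'))_{t'\leq t}$. Given $\hh$, the variable $\Lambda$ is a smooth Lipschitz function of the endpoint of the finite-dimensional Brownian motion $(H_N^t(\s))_{\s}$, and its gradient is $G^*$. It\^o's formula for $\E[\Lambda\,|\,\mathcal F_t]$ gives
\begin{align}\label{clark}
M:=\Lambda-\E[\Lambda\,|\,\hh]=\sqrt N\int_0^1\bar e_t\cdot d\g(t),\qquad\bar e_t=\E\big[\la e_N(\s)\ra_*\,\big|\,\mathcal F_t\big].
\end{align}
Note that $\|\bar e_t\|^2\leq\xi(1)$.

\begin{lemma}\label{lem:key}
In both cases {\rm(a)} and {\rm(b)}, for $0<t<1$, $0\leq t'\leq t$ and $k\geq1$, as $N,L\to\infty$,
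\begin{align}\label{key1}
\E\big\|\bar e_t-e_N(x^{k,\emptyset}(t'))\big\|^2\to\xi(u(t))-\xi(u_k(t')).
\end{align}
Moreover,
\begin{align}\label{key2}
\mathrm{Var}\Big(\E[\Lambda\,|\,\hh]-\sum_{i\leq N}\Phi(b+h_i,0)\Big)=o(N).
\end{align}
\end{lemma}

\begin{proof}
Continue the Brownian motions after time $t$ in two independent ways. This produces two systems with the same fields, whose couplings have correlation $t$. Let $\s,\s'$ be sampled from their measures $G^*$. They are conditionally independent given $\mathcal F_t$, so (F4) gives
\begin{align*}
\E\|\bar e_t\|^2=\E\,\xi(R(\s,\s'))\to\xi(u(t)).
\end{align*}
The vector $x=x^{k,\emptyset}(t')$ is $\mathcal F_t$-measurable. Hence $\E\,\bar e_t\cdot e_N(x)=\E\la\xi(R(\s,x))\ra_*$, which tends to $\xi(u_k(t'))$ by Lemma \ref{lem:gibbs}. By Lemma \ref{lem:se}, $\E\|e_N(x)\|^2$ has the same limit. This proves $(\ref{key1})$.

Put $\bar\s_t=\E[\la\s\ra_*\,|\,\mathcal F_t]$. By Jensen's inequality and (F4),
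\begin{align*}
\E R(\bar\s_0,\bar\s_0)\leq\E R(\bar\s_t,\bar\s_t)\to u(t).
\end{align*}
Letting $t\downarrow0$, we get $\limsup_N\E R(\bar\s_0,\bar\s_0)\leq\Psi(s^2)$. The first iterate is $x^{1,\emptyset}=(\partial_x\Phi(b+h_i,0))_{i\leq N}$. By Lemmas \ref{lem:se} and \ref{lem:gibbs}, its expected overlaps with itself and with $\bar\s_0$ both tend to $u_1=\Psi(s^2)$. Therefore $\E\|\bar\s_0-x^{1,\emptyset}\|^2=o(N)$. The vector $\bar\s_0-x^{1,\emptyset}$ is the gradient in $\hh$ of the variable in $(\ref{key2})$, so the Gaussian Poincar\'e inequality completes the proof.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{thm:clt}]
For $a>0$ and $\theta=\pm1$, let $N=\lceil an\rceil$ and $\Lambda_{a,\theta}=\ln Z_N^+(\g,\theta\hh)$. By $(\ref{sym})$, $D_N=\Lambda_{a,1}-\Lambda_{a,-1}$, and the two terms have the same mean. By $(\ref{clark})$ and $(\ref{key2})$,
\begin{align}\label{decomp}
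\Lambda_{a,\theta}-\E\Lambda_{a,\theta}=\sum_{i\leq N}\big(\Phi(b+\theta h_i,0)-\E\Phi(b+h,0)\big)+M_{a,\theta}+o(\sqrt n),
\end{align}
where the error is a function of $\hh$ and is measured in $L^2$.

Consider two pairs $(a,\theta)$ and $(a',\theta')$ with $a\leq a'$. Put $r=\sqrt{a/a'}$ and $w=\theta\theta's^2$. The Hermite expansion and $(\ref{Psi})$ give
\begin{align*}
\mathrm{Cov}\big(\Phi(b+\theta h,0),\Phi(b+\theta'h,0)\big)=\sum_{j\geq1}U^{(j-1)}(b)^2\frac{w^j}{j!}=\int_0^w\Psi.
\end{align*}
By the central limit theorem, the sums in $(\ref{decomp})$, divided by $\sqrt n$, are asymptotically jointly Gaussian with covariance $\sqrt{aa'}\,r\int_0^w\Psi$.

Let $\bar e_t,\bar e_t'$ be the integrands of the two martingales, and fix $0<t<1$. Take $L=n$ and apply $(\ref{key1})$ with $t'=t$ to each system. Then apply Lemma \ref{lem:se} to the two iterates, and let $k\to\infty$. This shows that $\bar e_t\cdot\bar e_t'\to\xi(v(r,w,t))$ in $L^1$. By dominated convergence, the bracket of the two martingales at time $1$, divided by $n$, tends in $L^1$ to
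\begin{align*}
\sqrt{aa'}\int_0^1\xi(v(r,w,t))\,dt.
\end{align*}
Let $W_n$ be a fixed finite linear combination of the variables $n^{-1/2}M_{a,\theta}$. Its bracket $Q_n$ is bounded and converges in probability to a constant $Q$. Since $\E[\exp(\mathrm iW_n+Q_n/2)\,|\,\hh]=1$, we obtain
\begin{align}\label{condcf}
\E\big[e^{\mathrm iW_n}\,\big|\,\hh\big]\to e^{-Q/2}\quad\text{in }L^1.
\end{align}
So the martingale terms are asymptotically Gaussian and independent of the sums. The variables $(\ref{decomp})$, divided by $\sqrt n$, therefore converge jointly to centered Gaussians with covariance $\sqrt{aa'}\,C(r,w)$, where
\begin{align*}
C(r,w)=r\int_0^w\Psi+\int_0^1\xi(v(r,w,t))\,dt.
\end{align*}
By $(\ref{burgers})$, $2C(r,s^2)-2C(r,-s^2)=\Gamma(r)$. This proves the convergence and $(\ref{Xcov})$.

For $(\ref{fields})$, put $A_N=N^{-1/2}\E[D_N\,|\,\hh]$. By $(\ref{decomp})$, $A_N$ converges in law to $A\sim N(0,\kappa_1)$, since $\kappa_1=2\int_{-s^2}^{s^2}\Psi$. By $(\ref{condcf})$, the conditional law of $N^{-1/2}D_N-A_N$ given $\hh$ converges weakly, in probability, to $N(0,\rho^2)$, where $\rho^2=\Gamma(1)-\kappa_1>0$. The limit has a continuous distribution function, so the conditional distribution functions converge uniformly, in probability. The supremum in $(\ref{fields})$ equals $\E\max_\pm\PP(\pm D_N>0\,|\,\hh)$. It therefore tends to $\PP(\mathrm{sign}(A+\rho z)=\mathrm{sign}\,A)$, which is the stated value.
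\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{thm:alg}]
The second sum in $(\ref{S})$ is the It\^o integral
\begin{align*}
\sqrt N\int_0^1e_N\big(x^{k,\emptyset}(\lfloor kt\rfloor/k)\big)\cdot d\g(t).
\end{align*}
It\^o integrals are orthogonal to functions of $\hh$. By $(\ref{clark})$, the It\^o isometry and Lemma \ref{lem:key}, in both cases (a) and (b),
\begin{align*}
\lim_{N,L\to\infty}\frac1N\mathrm{Var}\big(\Lambda-S_N(\hh)\big)=\int_0^1\xi(u(t))\,dt-\frac1k\sum_{j=0}^{k-1}\xi(u_k(j/k)).
\end{align*}
The function $\xi(u(t))$ is nondecreasing, and $|u(t)-u_k(t)|\leq t^k$. So the right side is at most
\begin{align*}
\frac{\xi(1)}k+\xi'(1)\int_0^1t^k\,dt\leq\frac{2\xi'(1)}k.
\end{align*}
Case (a) is $(\ref{alg1})$. In case (b), $(\ref{sym})$ shows that $D_N-\widehat D_N$ is the difference of two variables distributed as $\Lambda-S_N(\hh)$, and $(\ref{alg2})$ follows.

By Theorem \ref{thm:clt} and $\Gamma(1)>0$, there is $\delta>0$ such that $\PP(|D_N|\leq\delta\sqrt N)\leq\varepsilon/2$ for large $N$. By $(\ref{alg2})$, we can choose $k$ and then $L$ so that $\PP(|D_N-\widehat D_N|\geq\delta\sqrt N)\leq\varepsilon/2$ for large $N$. Outside these two events, the phase of sign $-\mathrm{sign}\,\widehat D_N$ has weight at most $e^{-\delta\sqrt N}$. Lemma \ref{lem:phase} and its mirror image for $G_N^-$ now give $(\ref{alg3})$.
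\end{proof}

\subsection{Coexistence and the failure of the arcsine law}\label{p5}

\begin{proof}[\bf Proof of Theorem \ref{thm:llt}]
Write $h_i=h_i^\perp+s\zeta/\sqrt N$ for $i\leq N$, where $\zeta=(s\sqrt N)^{-1}\sum_{i\leq N}h_i$. The variable $\zeta$ is standard Gaussian and independent of $(\g,\hh^\perp)$. Let $D_N(y)$ and $G_{N,y}^\pm$ be obtained by replacing $\zeta$ with $y$, and let $m_y^\pm$ be the mean of $m$ under $G_{N,y}^\pm$. Then
\begin{align*}
D_N'(y)=s\sqrt N\,(m_y^+-m_y^-)>0.
\end{align*}
Replacing $\zeta$ with $y$ multiplies Gibbs probabilities by at most $\exp(2s\sqrt N|y-\zeta|)$. So, with $J_N=[-\ln N,\ln N]$,
\begin{align*}
\E\sup_{y\in J_N}G_{N,y}^\pm(|m\mp\mu|>\delta)\leq\frac{e^{2s\sqrt N(1+\ln N)}}{\PP(|\zeta|\leq1)}\,\E G_N^\pm(|m\mp\mu|>\delta).
\end{align*}
By Lemma \ref{lem:phase}, this is exponentially small for every $\delta>0$. Put $d=2s\mu$. It follows that there are $\varepsilon_N\to0$ and events $E_N$, determined by $(\g,\hh^\perp)$, such that $\PP(E_N^c)=o(N^{-1/2})$ and, on $E_N$,
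\begin{align}\label{slope}
\sup_{y\in J_N}\big|N^{-1/2}D_N'(y)-d\big|\leq\varepsilon_N.
\end{align}
Let $Y_N=N^{-1/2}D_N(0)$. By $(\ref{slope})$, $N^{-1/2}D_N-Y_N-d\zeta\to0$ in probability. Since $Y_N$ is independent of $\zeta$, Theorem \ref{thm:clt} and characteristic functions show that $Y_N$ converges in law to a variable $Y$, independent of $\zeta$, with $Y+d\zeta\sim N(0,\Gamma(1))$.

Let $\gamma$ be the standard Gaussian density and let $y_N(\cdot)$ be the inverse of $D_N(\cdot)$. As $\PP(\zeta\notin J_N)=o(N^{-1/2})$, integrating over $\zeta$ and changing variables gives
\begin{align*}
\sqrt N\,\E\psi(D_N)=\int_{\mathbb R}\psi(x)\,\E\Big[I\big(E_N,\ x\in D_N(J_N)\big)\frac{\sqrt N\,\gamma(y_N(x))}{D_N'(y_N(x))}\Big]dx+o(1).
\end{align*}
The expectation is bounded uniformly in $x$ and large $N$. Fix $x$. By $(\ref{slope})$ and the tightness of $Y_N$, the indicator tends to $1$ and $y_N(x)+Y_N/d\to0$, in probability. So the expectation tends to $d^{-1}\E\gamma(Y/d)$. This is the density of $Y+d\zeta$ at zero, namely $(2\pi\Gamma(1))^{-1/2}$. Dominated convergence proves $(\ref{llt})$.

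Since $\E G_N(m=0)$ is exponentially small, the expectation in $(\ref{coex})$ equals $2\E\psi(D_N)$ up to an exponentially small error, where $\psi(x)=e^x/(1+e^x)^2$. This function has integral one, and $(\ref{coex})$ follows.

Suppose that $\mu>1/2$ and $0\leq c'<c$. We always have $R(\s^1,\s^2)\leq1-|m(\s^1)-m(\s^2)|$. Hence, up to exponentially small probability, replicas in opposite phases have negative overlap by Lemma \ref{lem:phase}, and replicas in the same phase have overlap above $c'$ by (F5) for $G_N^\pm$. This gives the limit for the overlap.

Finally, $|x|\leq P(x)\leq P(0)+|x|$. Therefore
\begin{align*}
\beta/2\leq f(1)\leq f(\mu)\leq P(0)+\beta/2-\beta(1-\mu)^2/2,
\end{align*}
so $\mu>1/2$ when $\beta>8P(0)$.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{thm:occ}]
Put $p_N=G_N(m>0)$, so that $T_n=\int_0^1p_{\lceil an\rceil}\,da$. By Theorem \ref{thm:clt} and Lemma \ref{lem:phase}, $p_N-I(D_N>0)\to0$ in probability. For each $j\geq1$, Theorem \ref{thm:clt} and dominated convergence then give
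\begin{align*}
\E T_n^j\to\int_{(0,1]^j}\PP(X_{a_1}>0,\ldots,X_{a_j}>0)\,da_1\cdots da_j=\E T^j.
\end{align*}
So $T_n\to T$ in law, and $\E T=1/2$ by symmetry. For $a\leq a'$, the covariance of $I(X_a>0)$ and $I(X_{a'}>0)$ is $(2\pi)^{-1}\arcsin(\Gamma(\sqrt{a/a'})/\Gamma(1))$. Integrating over $a,a'$ gives the formula in $(\ref{varT})$. By Proposition \ref{prop:gamma}, $0<\Gamma(r)/\Gamma(1)<r$ for $0<r<1$. The bounds follow because $\int_0^1r\arcsin r\,dr=\pi/8$.

Fix $x\in(0,1)$ and $\varepsilon>0$. Since $\kappa_1>0$, the Cameron-Martin theorem for $B_1$ in $(\ref{Xseries})$ shows that $(X_a)_{a\leq1}$ and $(X_a+\lambda a(x-a))_{a\leq1}$ have equivalent laws. As $\lambda\to\infty$, the time that the second process spends above zero tends to $x$. Thus $\PP(|T-x|<\varepsilon)>0$. By the convergence in law, the event
\begin{align*}
E=\{\liminf_n|T_n-x|\leq\varepsilon\}
\end{align*}
has positive probability.

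It remains to prove a zero-one law. By $(\ref{coex})$ and Lemma \ref{lem:phase}, $\E p_N(1-p_N)=O(N^{-1/2})$. So $\sum_Np_N(1-p_N)/N$ is finite almost surely. By Kronecker's lemma, the event
\begin{align*}
E_0=\Big\{\frac1n\sum_{N\leq n}p_N(1-p_N)\to0\Big\}
\end{align*}
has probability one. Changing finitely many coordinates of $(\g,\hh)$ changes $H_N$ by an amount that is bounded uniformly in $N$ and $\s$. The odds $p_N/(1-p_N)$ then change by a bounded factor. So the new values $p_N'$ satisfy
\begin{align*}
|p_N'-p_N|+p_N'(1-p_N')\leq Kp_N(1-p_N)
\end{align*}
for some $K$ independent of $N$. Hence $E\cap E_0$ is a tail event, and Kolmogorov's law gives $\PP(E)=1$. Taking all rational $x$ and $\varepsilon$ completes the proof.
\end{proof}

\begin{thebibliography}{99}

\bibitem{APZ} J. M. G. Amaro de Matos, A. E. Patrick and V. A. Zagrebnov. Random infinite-volume Gibbs states for the Curie-Weiss random field Ising model. \emph{J. Stat. Phys.} 66 (1992).

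\bibitem{AC1} A. Auffinger and W.-K. Chen. On properties of Parisi measures. \emph{Probab. Theory Related Fields} 161 (2015).

\bibitem{AC2} A. Auffinger and W.-K. Chen. The Parisi formula has a unique minimizer. \emph{Comm. Math. Phys.} 335 (2015).

\bibitem{BL} J. Baik and J. O. Lee. Fluctuations of the free energy of the spherical Sherrington-Kirkpatrick model with ferromagnetic interaction. arXiv:1607.01089.

\bibitem{Ba} D. Banerjee. Fluctuation of the free energy of Sherrington-Kirkpatrick model with Curie-Weiss interaction: the paramagnetic regime. arXiv:1905.01554.

\bibitem{Bo} E. Bolthausen. An iterative construction of solutions of the TAP equations for the Sherrington-Kirkpatrick model. \emph{Comm. Math. Phys.} 325 (2014).

\bibitem{Cha} S. Chatterjee. \emph{Superconcentration and Related Topics.} Springer, 2014.

\bibitem{C13} W.-K. Chen. Disorder chaos in the Sherrington-Kirkpatrick model with external field. \emph{Ann. Probab.} 41 (2013). arXiv:1109.3249.

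\bibitem{C14} W.-K. Chen. On the mixed even-spin Sherrington-Kirkpatrick model with ferromagnetic interaction. \emph{Ann. Inst. Henri Poincar\'e Probab. Stat.} 50 (2014). arXiv:1105.2604.

\bibitem{CDP} W.-K. Chen, P. Dey and D. Panchenko. Fluctuations of the free energy in the mixed $p$-spin models with external field. \emph{Probab. Theory Related Fields} 168 (2017).

\bibitem{CT} W.-K. Chen and S. Tang. On convergence of the cavity and Bolthausen's TAP iterations to the local magnetization. \emph{Comm. Math. Phys.} 386 (2021).

\bibitem{CN} F. Comets and J. Neveu. The Sherrington-Kirkpatrick model of spin glasses and stochastic calculus: the high temperature case. \emph{Comm. Math. Phys.} 166 (1995).

\bibitem{DK} P. S. Dey and T. Kang. Fluctuations of the free energy of the Sherrington-Kirkpatrick model with ferromagnetic interaction. arXiv:2608.25362.

\bibitem{EN} R. S. Ellis and C. M. Newman. Necessary and sufficient conditions for the GHS inequality with applications to analysis and probability. \emph{Trans. Amer. Math. Soc.} 237 (1978).

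\bibitem{GJ} D. Gamarnik and A. Jagannath. The overlap gap property and approximate message passing algorithms for $p$-spin models. \emph{Ann. Probab.} 49 (2021).

\bibitem{Gu} F. Guerra. Broken replica symmetry bounds in the mean field spin glass model. \emph{Comm. Math. Phys.} 233 (2003).

\bibitem{JT} A. Jagannath and I. Tobasco. A dynamic programming approach to the Parisi functional. \emph{Proc. Amer. Math. Soc.} 144 (2016).

\bibitem{Ko} K. Koskinen. Infinite volume Gibbs states and metastates of the random field mean-field spherical model. arXiv:2211.08920.

\bibitem{KK} K. Koskinen and C. K\"ulske. $d$-dimensional spherical ferromagnets in random fields: metastates, continuous symmetry breaking, and spin-glass features. arXiv:2505.16843.

\bibitem{Ku} C. K\"ulske. Metastates in disordered mean-field models: random field and Hopfield models. \emph{J. Stat. Phys.} 88 (1997).

\bibitem{Lo} P. Lopatto. Full replica symmetry breaking in the Sherrington-Kirkpatrick model. arXiv:2607.11756.

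\bibitem{NS} C. M. Newman and D. L. Stein. Multiple states and thermodynamic limits in short-ranged Ising spin-glass models. \emph{Phys. Rev. B} 46 (1992).

\bibitem{Pei} Y. R. Pei. Vertical and reentrant ferromagnetic boundaries below the Nishimori point. arXiv:2609.37479.

\bibitem{Se} M. Sellke. Optimizing mean field spin glasses with external field. \emph{Electron. J. Probab.} 29 (2024).

\bibitem{T06} M. Talagrand. The Parisi formula. \emph{Ann. of Math.} 163 (2006).

\bibitem{T11} M. Talagrand. \emph{Mean Field Models for Spin Glasses, Volume II.} Springer, 2011.

\end{thebibliography}

\end{document}
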